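# AnchorSketch: Beyond the Sampling Error for Partial Key Families of Bounded Width

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

CocoSketch estimates the size of any partial-key flow from $n$ stored full keys, with an error that decreases as $1/\sqrt n$. We present *AnchorSketch*, a one-pass sketch that keeps this guarantee for every partial key and has error decreasing as $1/n$ on a family of partial keys fixed in advance. Suppose that full keys have $L$ bits and that $W$ chains of nested keys cover the family. For a non-adaptive stream of total size $F\le N$, AnchorSketch estimates each flow of the family within $\epsilon F$, with constant probability, using
$$O\left(\min\left\{\frac{L+\sqrt{WL}}{\epsilon},\ \frac{L}{\epsilon^2}\right\}+L\log N\right)\text{ bits}.$$
We prove a matching lower bound for the worst such family, for every $W$, when $\epsilon\le1/16$, $L\ge 8\log_2(1/\epsilon)$ and $\epsilon^{-2}\le N\le 2^{1/\epsilon}$. In particular, all pairs of source and destination prefixes can be supported in the space of $O(1/\epsilon+\log N)$ full keys. Our results concern memory and accuracy, and we do not claim a line-rate implementation.

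**KEYWORDS:** Sketch; Partial Key Query; Hierarchical Heavy Hitters; Space Complexity

## 1 INTRODUCTION

Network operators examine the same traffic at many granularities, such as connections, hosts, and pairs of subnets. Zhang et al. [1] formalized this need as the arbitrary partial key query and proposed CocoSketch to answer it. Their main error bound [1, Theorem 3] states that $O(\epsilon^{-2}\log\delta^{-1})$ buckets suffice for
$$|\widehat f(e)-f(e)|\le\epsilon\sqrt{f(e)f(\bar e)}$$
to hold with probability $1-\delta$. Here $f(e)$ is the size of a partial-key flow $e$, and $f(\bar e)$ is the size of the remaining traffic.

This is the error of a random sample: halving it takes four times the memory. A sketch dedicated to one key needs only twice the memory, but that cost is paid again for every key. Discrepancy-based samples lie between these two approaches, and they still pay a whole full key for each stored item.

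We show that the memory needed is controlled by the *width* $W$ of the key family, which is the number of chains of nested keys needed to cover it. The three workloads evaluated in [1] have 6, 33 and 1089 keys, but their widths are only 3, 1 and 33. In each of them $W$ is smaller than the key length $L$.

Our sketch, **AnchorSketch**, stores a sample together with very short records of the sample's own error. It gives three results.

- **A stronger error bound (Theorem 1).** With the memory of CocoSketch, up to a constant factor and $O(\log N)$ extra keys, it meets the bound above for every partial key. On a family fixed in advance, its error is also $O(\epsilon^2(1+\sqrt{W/L})F)$. So for $W\le L$, the worst-case error falls from $\epsilon F$ to $O(\epsilon^2F)$.
- **All flows at once (Theorem 2).** For $\epsilon\ge2^{-L}$ and $W\le L/\epsilon^2$, an extra memory factor of $O(\log^3(WL/\delta))$ gives error $\epsilon F$ on all flows of the family simultaneously, with probability $1-\delta$.
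- **Lower bounds (Theorems 3 and 4).** For constant failure probability and the parameter range in the abstract, no data structure uses asymptotically less memory on the worst family of width $W$. Weighted samples, however they are selected, can need much more.

| Solution | Family $\mathcal K$ of width $W\le\epsilon^{-2}$ | Prefix pairs on two $H$-bit fields |
|---|---|---|
| CocoSketch [1], sampling [2–4] | $O(L/\epsilon^2)$ | $O(H/\epsilon^2)$ |
| One sketch per key [5, 6] | $O(\lvert\mathcal K\rvert/\epsilon)$ counters | $O(H^2/\epsilon)$ counters |
| One quantile sketch per chain [7, 8] | $O(WL/\epsilon)$ | $O(H^2/\epsilon)$ |
| Static range counting [11] | – | $O(H^2/\epsilon)$ |
| Any weighted sample of full keys (Theorem 4) | $\Omega(\sqrt W L/\epsilon)$ | $\Omega(H^{3/2}/\epsilon)$ |
| **AnchorSketch** | $\Theta((L+\sqrt{WL})/\epsilon)$ | $\Theta(H/\epsilon)$ |

**Table 1:** Worst-case memory for per-flow error $\epsilon F$, in bits unless stated, omitting terms in $\log N$. The last column takes $\log_2(1/\epsilon)\le H=O(\log(1/\epsilon))$. The weighted-sample row concerns root mean square error, which AnchorSketch also bounds.

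## 2 BACKGROUND AND MOTIVATION

### 2.1 Partial Keys and Width

Full keys belong to $U=\{0,1\}^L$. Each packet has a full key and a positive integer size. The stream and the query time are independent of the sketch's randomness. The total size $F$ is not known in advance, but an upper bound $N$ is. For $A\subseteq U$, let $f(A)$ be the total size of the packets with keys in $A$.

As in [1], a *partial key* is any mapping $g$ defined on $U$. We identify a *flow* $e$ of $g$ with a preimage $g^{-1}(z)$, and write $\bar e=U\setminus e$.

**Definition 1 (Width).** *A* chain *is a sequence of partial keys $g_1,g_2,\dots$ in which each $g_i$ is a function of $g_{i+1}$. The* width *of a family $\mathcal K$ is the least number of chains that cover it.*

The family and its chains are part of the program and are not charged to memory. For the $j$-th chain, order $U$ lexicographically by $(g_1(x),g_2(x),\dots,x)$. We call an initial segment of this order a *$j$-segment*. Every flow of the chain is an interval in this order, so it is the difference of two $j$-segments.

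**Definition 2 (Prefix Family).** *For full keys made of $D$ fields of $H$ bits, $\mathcal P_{D,H}$ consists of the $(H+1)^D$ partial keys that retain a prefix of each field.*

Varying only the last prefix length gives a chain, so $\mathcal P_{D,H}$ has width at most $(H+1)^{D-1}$. Declaring this family requires only the field boundaries. The operator still chooses fields and prefix lengths at query time.

### 2.2 Existing Solutions and Limitations

**Subset sum estimation:** CocoSketch, Unbiased Space Saving [2], priority sampling [3] and VarOpt [4] treat all subsets of $U$ alike. They need order $\epsilon^{-2}$ keys for worst-case error $\epsilon F$. Liberty et al. [12] showed that sampling is essentially optimal for sufficiently rich itemset queries, so an improvement must use the structure of the family.

**Separate sketches:** Hierarchical heavy hitter algorithms [5, 6] keep one summary per key. Quantile sketches [7, 8] reduce this to one summary per chain. These summaries share nothing, although they describe the same packets.

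**Structure-aware samples:** Selecting keys to balance the queries gives smaller samples [9], and Karnin and Liberty [10] turn discrepancy bounds into streaming samples. Theorem 4 limits every method of this kind, whatever discrepancy bound it uses.

## 3 OVERVIEW

This section is informal and explains the two ideas behind the design.

### 3.1 Recording the Sampling Error

Take $n$ samples and, independently, $n$ further random keys called *anchors*. In the order of each chain, make every $k$-th anchor a *checkpoint*. Suppose we know the sample's error on the segment ending at each checkpoint. A query then relies on the sample only after its last checkpoint. That part carries traffic of about $kF/n$, so its error is about $\sqrt kF/n$.

The sample's error also changes by about $\sqrt kF/n$ from one checkpoint to the next. Recording it to this precision therefore costs $O(1)$ bits per checkpoint. The checkpoint positions need no extra memory, because all chains share the anchors. The total is $O(nL+Wn/k)$ bits, and we balance the two terms by setting
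$$k=\lceil W/L\rceil.$$

### 3.2 Independent Blocks

In one pass, the final checkpoints are not known while the packets go by, so the traffic before them cannot be counted. We instead divide the stream into a tree of blocks, and measure each block's sample against the summaries of its children. Every block has its own randomness. The children's errors therefore add in squares, and smaller blocks can use geometrically less memory.

## 4 DETAILED DESIGN

The parameters are a power of two $n\ge2$ and an integer $0\le s\le n$. The basic version has $s=0$.

### 4.1 Basic AnchorSketch

**Data structure:** Lay the packets end to end on $(0,F]$, each occupying a length equal to its size. The root block is the shortest interval $(0,8^t]$ with $t$ an integer and $8^t>N$. Each non-leaf block is divided into eight equal children.

The blocks $(0,8^t]$ have *depth* 0. Every other block has depth one more than its parent. A block $b$ of depth $h$ and length $|b|$ is cut into
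$$n_b=\min\{n,\ n2^{s-h}\}\ \text{ strata of length }\ u_b=|b|/n_b.$$
The leaves are $(0,1]$ and the blocks with $h>s$ and $n_b\le k$. For every child $c$ of $b$,
$$u_b/8\le u_c\le u_b/4.\tag{1}$$

In each stratum we draw two uniform points and keep the keys found there. One is a sample and the other is an anchor. All draws in all blocks are independent. Let $f_b(A)$ be the traffic of $A$ within $b$, and let $S_b(A)$ be $u_b$ times the number of samples of $b$ in $A$.

**Insertion:** Suppose a packet adds length $a$ to a stratum already filled to length $v$. It replaces each of the stratum's two keys independently with probability $a/(v+a)$. This is the reservoir rule also used in [1, 2]. The value $v$ is determined by the running total, so strata need no counters.

**Closing a block:** A started block is *open* until it is filled, and then it is *closed*. Children close before their parent. On closing, $b$ defines an estimate $\widetilde f_{b,j}(Q)$ for every $j$-segment $Q$.

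Let $w=\lfloor n_b/k\rfloor$. If $b$ is a leaf or $w=0$, set $\widetilde f_{b,j}=S_b$. Otherwise, perform three steps.

*Step 1:* For $1\le j\le W$ and $0\le i\le w$, let $Q_{j,i}$ be the shortest $j$-segment containing at least $ik$ anchors of $b$, counted with multiplicity. Summing over the children $c$, put
$$\phi_{j,i}=\sum_c\widetilde f_{c,j}(Q_{j,i})-S_b(Q_{j,i}).$$
In particular, $Q_{j,0}=\emptyset$ and $\phi_{j,0}=0$.

*Step 2:* Let $\eta$ be the least integer multiple of $u_b$ exceeding $\Delta/16$, where
$$\Delta=\frac1{Ww}\sum_{j=1}^W\sum_{i=1}^w|\phi_{j,i}-\phi_{j,i-1}|.$$

*Step 3:* Round each $\phi_{j,i}/\eta$ at random to its floor or ceiling $z_{j,i}$, preserving its expectation. Store $\eta/u_b$ in binary and the differences $z_{j,i}-z_{j,i-1}$ in signed unary.

If $Q$ contains $r$ anchors of $b$, the estimate is
$$\widetilde f_{b,j}(Q)=S_b(Q)+\eta\, z_{j,\lfloor r/k\rfloor}.\tag{2}$$
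Once $b$ is closed, its children's data are discarded.

### 4.2 Query for Arbitrary Partial Key

At query time, $(0,F]$ is partitioned by the maximal closed blocks and the filled part of the open leaf, if there is one. We call these the *pieces*. The open leaf contributes only its samples, each weighted by the filled length of its stratum.

Let $S$ and $\widetilde f_j$ be the sums of $S_b$ and $\widetilde f_{b,j}$ over the pieces. For a flow $e=Q\setminus Q'$ of chain $j$, put $\widetilde f(e)=\widetilde f_j(Q)-\widetilde f_j(Q')$.

To combine the two estimates at failure probability $\delta$, define
$$\lambda=\ln\frac4\delta,\qquad a=\frac{2\lambda F}{n},\qquad \beta=252\left(\sqrt{2k\lambda}+2\lambda\right)\frac Fn,\qquad\psi(p)=\frac{p(F-p)}F.$$
Call $p\in[0,F]$ *plausible* if $|p-S(e)|\le\sqrt{2a\psi(p)}+a$ and, when the queried key is in $\mathcal K$, also $|p-\widetilde f(e)|\le\beta$. The answer $\widehat f(e)$ is a plausible value minimizing $\psi$. If no value is plausible, the answer is $S(e)$.

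### 4.3 Patched AnchorSketch

To answer all flows correctly at once, we take $s\ge1$ and record the rare places where closing a large block causes a large change. For a non-leaf block $b$ of depth at most $s$ and a parameter $\Lambda$, let
$$\rho_{b,j}(Q)=\sum_c\widetilde f_{c,j}(Q)-\widetilde f_{b,j}(Q),\qquad\theta_b=36\left(\sqrt{2k\Lambda}+2\Lambda\right)u_b.$$
As $Q$ grows, $\rho_{b,j}(Q)$ starts at zero and changes only at keys drawn by $b$ or its children. Each such key begins a *step*.

When $b$ closes, we store a *patch* that lists, over all $j$, the steps with $|\rho_{b,j}|>\theta_b$. An entry holds $j$, the endpoints of the step, and its value. A patch is abandoned if it exceeds $n8^{-s}$ entries.

Let $8^{T-1}\le F<8^T$. A closed block is *large* if its length is at least $8^{T-s}$. We keep a patch as long as its block is large, even after the block's other data are discarded. The patched estimate of $Q$ is $\widetilde f_j(Q)$ plus the values of all retained entries that apply to $j$ and $Q$. Flows are again answered by subtraction.

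## 5 ANALYSIS

We state and interpret the results here. Their proofs are in Appendix A.

### 5.1 Error Bound

**Theorem 1.** *Let $\mathcal K$ have width $W$. The basic AnchorSketch uses $O(L(n+\log N))$ bits on every execution. Let $0<\delta<1$, $\lambda=\ln(4/\delta)$ and $n\ge50\lambda$. For any flow $e$ of any partial key, with probability at least $1-\delta$,*
$$|\widehat f(e)-f(e)|\le\sqrt{\frac{50\lambda\, f(e)f(\bar e)}{n}},\tag{3}$$
*and, if the key belongs to $\mathcal K$, also*
$$|\widehat f(e)-f(e)|\le C\left(\lambda+\sqrt{\frac{\lambda W}{L}}\right)\frac Fn,\tag{4}$$
*where $C$ is an absolute constant. For keys in $\mathcal K$, the estimate $\widetilde f(e)$ is unbiased and has standard deviation at most $252\sqrt{\lceil W/L\rceil}\,F/n$.*

**Interpretation:** With $n\ge50\lambda/\epsilon^2$, inequality (3) is the guarantee of [1, Theorem 3]. Inequality (4) adds an error bound of $O(\epsilon^2F)$ when $W\le L\lambda$. This is the better bound once $f(e)$ and $f(\bar e)$ both exceed a constant times $\epsilon^2F$, which is about where (3) begins to give relative error below one. The constants are large and have not been optimized.

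### 5.2 Simultaneous Accuracy

**Theorem 2.** *Let $2^{-L}\le\epsilon\le1/2$ and $0<\delta\le1/2$, and let $\mathcal K$ have width $W\le L/\epsilon^2$. With suitable parameters, the patched AnchorSketch uses*
$$O\left(\frac{L+\sqrt{WL}}{\epsilon}\log^3\frac{WL}{\delta}+L\log N\right)$$
*bits. With probability at least $1-\delta$, it estimates all flows of all keys in $\mathcal K$ within $\epsilon F$.*

**Interpretation:** A flow that contains no stored key has estimate zero. So every flow larger than $\epsilon F$ can be found by projecting the stored keys. For $\mathcal P_{2,H}$ and constant $\delta$, the memory is that of $O(\epsilon^{-1}\log^3H+\log N)$ keys, compared with $O(H^2/\epsilon)$ keys in [5].

### 5.3 Lower Bounds

Let $B(\mathcal K,\epsilon)$ be the least number of bits in a summary from which each flow of $\mathcal K$ can be estimated within $\epsilon F$ with probability $2/3$. The summary may be built offline and may use free shared randomness. We consider two settings.

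- **Setting (a):** $\epsilon\le1/16$, $L\ge8\log_2(1/\epsilon)$, and $W\ge1$ is arbitrary.
- **Setting (b):** $D\ge2$ is fixed, $\epsilon$ is sufficiently small in terms of $D$, and $H\ge\log_2(1/\epsilon)$. Constants may depend on $D$.

**Theorem 3.** *In setting (a), some family $\mathcal K$ of width at most $W$ has*
$$B(\mathcal K,\epsilon)=\Omega\left(\min\left\{\frac{L+\sqrt{WL}}\epsilon,\ \frac L{\epsilon^2}\right\}\right).$$
*In setting (b), $B(\mathcal P_{D,H},\epsilon)=\Omega((H+\log^{D/2}(1/\epsilon))/\epsilon)$. Both bounds hold for streams of at most $\epsilon^{-2}$ unit packets.*

**Interpretation:** For $\epsilon^{-2}\le N\le2^{1/\epsilon}$, Theorem 1 matches the first bound for every $W$. In the worst case, $L$ chains cost no more than one chain, up to a constant. Beyond that, the cost grows as $\sqrt W$ until it reaches the sampling bound at $W=L/\epsilon^2$.

The second bound is matched too when $D=2$, giving $\Theta(H/\epsilon)$ bits. For $D\ge3$ it is matched when $H=O(\log(1/\epsilon))$, giving $\Theta(H^{D/2}/\epsilon)$ bits.

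A *weighted sample of size $M$* keeps at most $M$ full keys from the stream, each with one real weight. It answers a query by adding the weights of the kept keys in the flow.

**Theorem 4.** *Suppose that, on every stream, a possibly randomized weighted sample of size $M$ has root mean square error at most $\epsilon F$ for each flow of $\mathcal K$. In setting (a), some family of at most $W$ keys forces $M=\Omega(\min\{\sqrt W/\epsilon,\epsilon^{-2}\})$. In setting (b), $\mathcal P_{D,H}$ forces $M=\Omega(\epsilon^{-1}\log^{(D-1)/2}(1/\epsilon))$.*

**Interpretation:** For $W\le\epsilon^{-2}$ and $N\le2^{1/\epsilon}$, AnchorSketch saves a worst-case factor of $\Omega(\sqrt{\min\{W,L\}})$ over every weighted sample that stores its keys in full.

## 6 RELATED WORK

**Range counting:** The closest earlier data structure is that of Wei and Yi [11]. It encodes relations between quantiles with a constant number of bits each, and is smaller than a sample for planar rectangles. It is static and deterministic, and it answers all rectangles, whereas we treat streams and arbitrary families of chains. The recent results on Tusnády's problem [13, 14] concern discrepancy, and so bear on summaries that are subsets of the input.

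**Design techniques:** Geometrically shrinking capacities, and separate treatment of the top levels, come from Karnin, Lang and Liberty [7]. Their sketch and that of [10] have a better dependence on very small $\delta$ than ours. Using a sample to estimate the difference from a stored aggregate is the classical difference estimator, applied to database queries in AQP++ [15]. Unbiased rounding at a data-dependent scale appears in QSGD [16]. Our contribution is to share one set of keys among all chains and to compute short corrections to it in one pass.

**Proof techniques:** Our lower bounds use Roth's orthogonal functions [17] and the chain-rule argument familiar from augmented indexing. The use of restricted invertibility [18] for discrepancy lower bounds follows Nikolov, Talwar and Zhang [19]. The endpoints $L/\epsilon$ and $L/\epsilon^2$ of Theorem 3 have close counterparts for itemsets in [12].

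## 7 CONCLUSIONS

Recording a sample's error at shared checkpoints improves the CocoSketch error bound from order $1/\sqrt n$ to order $1/n$ on a declared family of bounded width, while retaining it for all other partial keys. In the range of Theorem 3, the memory is worst-case optimal for constant failure probability. The optimal dependence on $\delta$ remains open. So does a version for switch pipelines, since closing a block is a batch computation that CocoSketch does not need.

## REFERENCES

[1] Y. Zhang, Z. Liu, R. Wang, T. Yang, J. Li, R. Miao, P. Liu, R. Zhang, and J. Jiang. CocoSketch: High-performance sketch-based measurement over arbitrary partial key query. In *SIGCOMM*, 2021.

[2] D. Ting. Data sketches for disaggregated subset sum and frequent item estimation. In *SIGMOD*, 2018.

[3] N. Duffield, C. Lund, and M. Thorup. Priority sampling for estimation of arbitrary subset sums. *J. ACM*, 2007.

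[4] E. Cohen, N. Duffield, H. Kaplan, C. Lund, and M. Thorup. Stream sampling for variance-optimal estimation of subset sums. arXiv:0803.0473.

[5] M. Mitzenmacher, T. Steinke, and J. Thaler. Hierarchical heavy hitters with the Space Saving algorithm. arXiv:1102.5540.

[6] R. Ben Basat, G. Einziger, R. Friedman, M. C. Luizelli, and E. Waisbard. Constant time updates in hierarchical heavy hitters. In *SIGCOMM*, 2017.

[7] Z. Karnin, K. Lang, and E. Liberty. Optimal quantile approximation in streams. In *FOCS*, 2016.

[8] M. Gupta, M. Singhal, and H. Wu. Optimal quantile estimation: Beyond the comparison model. In *FOCS*, 2024.

[9] E. Cohen, G. Cormode, and N. Duffield. Structure-aware sampling: Flexible and accurate summarization. arXiv:1102.5146.

[10] Z. Karnin and E. Liberty. Discrepancy, coresets, and sketches in machine learning. In *COLT*, 2019.

[11] Z. Wei and K. Yi. The space complexity of 2-dimensional approximate range counting and combinatorial discrepancy. arXiv:1207.4382.

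[12] E. Liberty, M. Mitzenmacher, J. Thaler, and J. Ullman. Space lower bounds for itemset frequency sketches. arXiv:1407.3740.

[13] Z. Wei. Tight bounds for Tusnády's problem in the plane. arXiv:2610.08130.

[14] N. Wengiel. Resolving Tusnády's problem. arXiv:2611.06998.

[15] J. Peng, D. Zhang, J. Wang, and J. Pei. AQP++: Connecting approximate query processing with aggregate precomputation for interactive analytics. In *SIGMOD*, 2018.

[16] D. Alistarh, D. Grubic, J. Li, R. Tomioka, and M. Vojnovic. QSGD: Communication-efficient SGD via gradient quantization and encoding. In *NeurIPS*, 2017.

[17] K. F. Roth. On irregularities of distribution. *Mathematika*, 1954.

[18] D. Spielman and N. Srivastava. An elementary proof of the restricted invertibility theorem. *Israel J. Math.*, 2012.

[19] A. Nikolov, K. Talwar, and L. Zhang. The geometry of differential privacy: The sparse and approximate cases. In *STOC*, 2013.

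[20] S. Boucheron, G. Lugosi, and P. Massart. *Concentration Inequalities*. Oxford University Press, 2013.

## A PROOFS

Throughout A.1–A.3, $T$ is the integer with $8^{T-1}\le F<8^T$.

### A.1 Memory

**Lemma 1.** *Excluding patches, AnchorSketch uses $O((s+1)nL+L\log N)$ bits on every execution.*

*Proof. Keys.* The open block $(0,8^{T+i}]$ has started at most $n8^{-i}+1$ strata. So the open blocks of depth 0 hold $O(n+\log N)$ keys. Apart from these, the sketch holds $O(1)$ blocks of each depth, and their values of $n_b$ sum to $O((s+1)n)$.

*Corrections.* Since $\eta>\Delta/16$,
$$\sum_{j,i}|z_{j,i}-z_{j,i-1}|\le Ww(\Delta/\eta+2)\le18Ww.$$
With a sign and a terminator for each difference, a block's code has at most $20Ww\le20Ln_b$ bits.

*Scales.* Let $Y_b=\max_{j,Q}|\widetilde f_{b,j}(Q)|$. A block without corrections has $Y_b\le|b|$. For any other block, $\eta\le|b|+(|b|+\sum_cY_c)/8$, and substituting $\phi$ into (2) gives
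$$Y_b\le|b|+\sum_cY_c+\eta\le3|b|+\frac98\sum_cY_c.$$
For $b$ of depth $h$, put $\nu_b=n2^{s-h}\ge1$. At least seven children have depth $h+1$, so $\sum_c\nu_c|c|\le\frac9{16}\nu_b|b|$. Induction now gives $Y_b\le9\nu_b|b|$. Hence $\eta/u_b$ has $O(s+\log n)$ bits. There are $O(s+\log n)$ stored scales, which fit in $O((s+1)n)$ bits because $s\le n$.

*Working space.* Each checkpoint and each $\phi_{j,i}$ can be computed by repeated scans of the stored data, using a constant number of keys and counters. All the $\phi_{j,i}$ are multiples of $u_b/8$. We compute them once to obtain $\Delta$, and again to write the code. □

### A.2 Error Bound

For a random variable $X$, write $\|X\|\le\sigma$ if
$$\mathbb E\exp(tX)\le\exp(t^2\sigma^2/2)\qquad\text{whenever }|t|\sigma\le\sqrt k.$$
For $A\ge0$, write $[A]\le\sigma$ if the same inequality holds for $\mathbb E\cosh(tA)$. This is equivalent to $\|\zeta A\|\le\sigma$ for an independent uniform sign $\zeta$. We use four standard facts.

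1. Bounds on $\|\cdot\|$ and $[\cdot]$ scale linearly and add under sums, by Hölder's inequality. For independent summands, the squares of the bounds on $\|\cdot\|$ add.
2. A bound that holds conditionally on every value of another variable holds unconditionally.
3. The bound $[\cdot]$ is monotone, and $[c]\le c$ for constants $c \ge 0$. If $\|X\|\le\sigma$, then $[|X|]\le\sigma$. If $|Z|\le A$, $\mathbb E[Z\mid A]=0$ and $[A]\le\sigma$, then $\|Z\|\le\sigma$ by convexity.
4. If $\|X\|\le\sqrt k\,v$, then $X$ has mean zero and variance at most $kv^2$. Moreover, for all $\lambda>0$,
$$\mathbb P\left[|X|>\left(\sqrt{2k\lambda}+2\lambda\right)v\right]\le2\exp(-\lambda).\tag{5}$$
This is Chernoff's bound with $t=\min\{\sqrt{2\lambda/k},1\}/v$.

**Lemma 2.** *For every closed block $b$ and every fixed $j$-segment $Q$, the error $E_{b,j}(Q)=\widetilde f_{b,j}(Q)-f_b(Q)$ satisfies $\|E_{b,j}(Q)\|\le21\sqrt k\,u_b$. The same holds for the filled part of the open leaf.*

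*Proof.* Write $u=u_b$. The block $(0,1]$ contains one key and has no error. Any other block without corrections has at most $k$ strata, so Hoeffding's lemma gives the bound $\sqrt k\,u/2$. This also covers the open leaf.

For the remaining blocks we use induction. Let $Q^-=Q_{j,i}$ be the checkpoint segment used in (2), and let $J=Q\setminus Q^-$. Then $J$ contains fewer than $k$ anchors. With $Z=\eta z_{j,i}-\phi_{j,i}$,
$$E_{b,j}(Q)=(S_b-f_b)(J)+\sum_cE_{c,j}(Q^-)+Z.\tag{6}$$
We bound the three terms separately.

*The sampling error.* Let $Y=f_b(J)/u$. For $0<y\le f_b(Q)/u$, let $I_y$ be the shortest final interval of $Q$ with $f_b(I_y)\ge yu$. If $Y\ge y$, then $I_y\subseteq J$, so $I_y$ has fewer than $k$ anchors. Its number of anchors $X$ is a sum of independent indicators with mean at least $y$. Therefore
$$\mathbb P[Y\ge y]\le2^{k-1}\,\mathbb E\,2^{-X}\le2^{k-1}\exp(-y/2).$$
Integrating gives $\mathbb E\exp(Y/4)\le1+2^{k-1}\le2^k$.

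The samples are independent of the anchors. For $|tu|\le1/2$, conditioning on the anchors and then applying Jensen's inequality gives
$$\mathbb E\exp\big(t(S_b-f_b)(J)\big)\le\mathbb E\exp\big(Y(\exp(tu)-1-tu)\big)\le\mathbb E\exp(t^2u^2Y)\le2^{4kt^2u^2}.$$
Thus $\|(S_b-f_b)(J)\|\le3\sqrt k\,u$.

*The children's errors.* The eight child summaries are independent of each other and of the anchors of $b$. Let $Q'$ be a $j'$-segment that is fixed or determined by those anchors. The induction hypothesis and (1) give
$$\Big\|\sum_cE_{c,j'}(Q')\Big\|\le\sqrt8\cdot21\sqrt k\,\frac u4\le15\sqrt k\,u.\tag{7}$$

*The rounding error.* For each chain $j'$, put
$$A_{j'}=\frac1w\sum_{i=1}^w\big|(S_b-f_b)(Q_{j',i}\setminus Q_{j',i-1})\big|.$$
Condition on the anchors. Any set $I$ has $\operatorname{Var}S_b(I)\le uf_b(I)$, and $n_b\le2kw$. By Cauchy–Schwarz,
$$\mathbb EA_{j'}\le\sqrt{u|b|/w}\le u\sqrt{2k}.$$
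Changing one of the $n_b$ samples changes $A_{j'}$ by at most $2u/w$. The bounded differences inequality [20] gives
$$\mathbb E\exp\big(t(A_{j'}-\mathbb EA_{j'})\big)\le\exp\big(t^2n_b(2u/w)^2/8\big)\le\exp(kt^2u^2).$$
It follows that $\mathbb E\cosh(tA_{j'})\le\exp(2kt^2u^2)$, so $[A_{j'}]\le2\sqrt k\,u$.

Now $\phi_{j',i}=(f_b-S_b)(Q_{j',i})+\sum_cE_{c,j'}(Q_{j',i})$, so
$$\Delta\le\frac1W\sum_{j'}A_{j'}+\frac2{Ww}\sum_{j'}\sum_{i=1}^w\Big|\sum_cE_{c,j'}(Q_{j',i})\Big|.$$
By (7), $[\Delta]\le32\sqrt k\,u$. Since $\eta\le u+\Delta/16$, we get $[\eta]\le3\sqrt k\,u$. The rounding is conditionally unbiased and $|Z|\le\eta$, so $\|Z\|\le3\sqrt k\,u$.

Adding the three bounds in (6) gives $(3+15+3)\sqrt k\,u=21\sqrt k\,u$. □

**Proof of Theorem 1.** Lemma 1 gives the memory bound.

One piece is $(0,8^{T-1}]$, with $u_b\le F/n$. For each $h\ge1$ there are at most eight pieces of depth $h$, each with $u_b\le8\cdot4^{-h}F/n$. Over the pieces, therefore,
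$$\max u_b\le2F/n,\qquad\sum u_b^2\le(1+512/15)(F/n)^2\le36(F/n)^2.$$
The pieces are independent, and a flow of $\mathcal K$ is the difference of two segments. Lemma 2 thus gives $\|\widetilde f(e)-f(e)\|\le252\sqrt kF/n$. This proves the claims about $\widetilde f$. By (5), $|\widetilde f(e)-f(e)|\le\beta$ except with probability $\delta/2$.

Now let $e$ be any subset of $U$, and put $p=f(e)$. Suppose the strata of the pieces have filled lengths $v_i$, of which fractions $p_i$ belong to $e$. By concavity,
$$\operatorname{Var}S(e)=\sum_iv_i^2p_i(1-p_i)\le\frac{2F}n\psi(p).$$
Bernstein's inequality [20] gives $|S(e)-p|\le\sqrt{2a\psi(p)}+a$ except with probability $\delta/2$.

Hence $p$ is plausible with probability at least $1-\delta$. Assume that it is, and write $\widehat p=\widehat f(e)$. For keys in $\mathcal K$ we get $|\widehat p-p|\le2\beta$, which implies (4) because $k\le1+W/L$ and $\lambda\ge1$. For every key, $\psi(\widehat p)\le\psi(p)$, so
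$$|\widehat p-p|\le2\sqrt{2a\psi(p)}+2a.$$

*Case 1: $\psi(p)\ge a$.* The right side is at most $5\sqrt{a\psi(p)}$, which is the bound in (3).

*Case 2: $\psi(p)<a$.* By symmetry assume $p\le F/2$, so that $p\le2\psi(p)<2a$. Then $\widehat p\le7a\le F/2$. Since $\psi$ is increasing on $[0,F/2]$, we have $\widehat p\le p$. The error is at most $p\le2\sqrt{a\psi(p)}$, and (3) follows. □

### A.3 Simultaneous Accuracy

**Lemma 3.** *Before the size limit is applied, the expected number of entries in a patch is at most $330Wn\exp(-\Lambda/2)$.*

*Proof.* Fix the block $b$ and a chain $j$. Lemma 2 and the calculation in (7) give $\|\rho_{b,j}(Q)\|\le36\sqrt k\,u_b$ for every fixed $Q$. By (5), $\mathbb P[|\rho_{b,j}(Q)|>\theta_b]\le2\exp(-\Lambda)$.

Let $G=n\exp(\Lambda/2)$. Cut $U$ greedily, in order $j$, into maximal intervals of $f_b$-mass at most $|b|/G$, letting each heavier key form an interval alone. Any two consecutive intervals have total mass above $|b|/G$, so there are at most $3G$ intervals.

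A step that begins at the last drawn key of an interval takes the value of $\rho_{b,j}$ at that interval's right end. These ends are fixed. So such steps contribute at most $6G\exp(-\Lambda)$ entries in expectation.

Every other step can be charged to its own pair of draws lying in a common interval of mass at most $|b|/G$. By (1), the expected number of draws of $b$ and its children in an interval $I$ is at most $18nf_b(I)/|b|$. The draws are independent, so the expected number of these pairs is at most $324n^2/G$.

The two contributions sum to $330n\exp(-\Lambda/2)$ for each chain. □

**Proof of Theorem 2.** Choose
$$\lambda=\ln(4W2^L/\delta),\qquad s=\lceil\log_8\lambda^2\rceil,\qquad\Lambda=2\ln(1320\,W\,64^s/\delta).$$
Both $s$ and $\Lambda$ are $O(\log(WL/\delta))$. Let $n$ be the least power of two above $C's\Lambda\sqrt k/\epsilon$, for a sufficiently large constant $C'$.

There are at most $2\cdot8^s$ large blocks, all of depth at most $s$. They have $s$ possible lengths, and blocks of equal length are disjoint. So their values of $u_b$ sum to at most $sF/n$. By Lemma 3 and Markov's inequality, the probability that any of their patches was abandoned is at most $660W64^s\exp(-\Lambda/2)=\delta/2$.

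Define
$$f_j^*(Q)=\widetilde f_j(Q)+\sum_{b\text{ large, non-leaf}}\rho_{b,j}(Q).$$
If none of these patches was abandoned, every patched estimate differs from $f_j^*(Q)$ by at most $\sum_b\theta_b=O(s\Lambda\sqrt kF/n)$.

The sum defining $f_j^*$ telescopes. What remains are the estimates of the maximal closed blocks among those that are not large, the open leaf, and possibly the exact block $(0,1]$. These blocks partition $(0,F]$, and their summaries are independent.

At most $8^{s+1}$ of them have length $8^{T-s-1}$, and these have $u_b\le2\cdot8^{-s}F/n$. There are at most eight of each shorter length, and $u_b$ decreases by a factor of four with each further level. Leaving out the exact block, $\sum u_b^2=O(8^{-s}F^2/n^2)$.

Apply Lemma 2, inequality (5), and a union bound over the $W2^L$ nonempty segments. Except with probability $\delta/2$, all of them satisfy
$$|f_j^*(Q)-f(Q)|=O\left(8^{-s/2}\left(\sqrt{k\lambda}+\lambda\right)F/n\right)=O(\sqrt kF/n).$$
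For large $C'$, every patched segment estimate is therefore within $\epsilon F/2$, and every flow estimate is within $\epsilon F$.

The retained patches have at most $2n$ entries. By the bound on $Y_b$ in Lemma 1, each entry takes $O(L+\log W+s+\log n)$ bits. This is $O(sL)$ under the assumptions on $\epsilon$ and $W$. The total memory is $O(snL+L\log N)$, and the claim follows from $L\sqrt k\le L+\sqrt{WL}$. □

### A.4 Lower Bounds

Write a full key as $x=(y,\xi_1,\dots,\xi_m)$, where the bits $\xi_t$ take values $\pm1$ and unused bits are fixed. In this section $|\cdot|_2$ is the Euclidean norm.

**Definition 3 (Test System).** *An $(m,R,\kappa,q)$-test system for $\mathcal K$ consists of functions $v_t(y,\xi_1,\dots,\xi_{t-1})\in\{0,\pm1\}^R$, for $1\le t\le m$, such that:*

- *$|v_t|_2^2=\kappa\ge1$ for every $x$;*
- *$\mathbb E\,v_tv_t^{\top}=(\kappa/R)I$ for uniform $x$;*
- *each coordinate of $\xi_tv_t$ is a signed sum of at most $q$ indicators of flows of $\mathcal K$.*

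**Lemma 4.** *If $\mathcal K$ has a test system with $q\epsilon R\le\sqrt\kappa/4$, then $B(\mathcal K,\epsilon)=\Omega(mR/\log(2q))$.*

*Proof.* Take $R$ unit packets with independent uniform keys. Let $\Sigma$ consist of $O(\log(2q))$ independent copies of the summary, together with their shared and query randomness. With enough copies, their median estimates each flow within $\epsilon R$ except with probability $2^{-12}/q$.

Fix $t$. Let $X_{<t}$ consist of $(y,\xi_1,\dots,\xi_{t-1})$ for all packets, and let $\xi\in\{\pm1\}^R$ list their bits $\xi_t$. Let $A$ be the matrix whose columns are their vectors $v_t$. Then $A$ is determined by $X_{<t}$, and $\xi$ is independent of $X_{<t}$.

Put $Z=A\xi$. Each coordinate $Z_r$ is a sum of independent symmetric variables in $\{0,\pm1\}$, so
$$\mathbb EZ_r^2=\kappa,\qquad\mathbb EZ_r^4\le\kappa+3\kappa^2\le4\kappa^2.$$
It is also a signed sum of at most $q$ flow sizes. Thus $\Sigma$ estimates it within $\sqrt\kappa/4$ except with probability $2^{-12}$.

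Clip this estimate to $[-4\sqrt\kappa,4\sqrt\kappa]$. Clipping $Z_r$ itself changes it by at most $Z_r^2/(16\sqrt\kappa)$. So the clipped estimate has root mean square error at most
$$\frac{\sqrt\kappa}4+8\sqrt\kappa\cdot2^{-6}+\frac{2\kappa}{16\sqrt\kappa}=\frac{\sqrt\kappa}2.$$
Let $\mu=\mathbb E[\xi\mid\Sigma,X_{<t}]$. Conditional expectation minimizes squared error, so $\mathbb E|A\mu|_2^2\ge3R\kappa/4$.

The columns of $A$ are independent, which gives
$$\mathbb E\operatorname{tr}\big((A^\top A)^2\big)=R\kappa^2+R(R-1)\kappa^2/R\le2R\kappa^2.$$
Let $\Pi$ project onto the eigenspaces of $A^\top A$ with eigenvalues above $8\kappa$. By Jensen's inequality,
$$\mathbb E|A\Pi\mu|_2^2\le\mathbb E|A\Pi\xi|_2^2=\mathbb E\operatorname{tr}(\Pi A^\top A)\le\frac{2R\kappa^2}{8\kappa}=\frac{R\kappa}4.$$
Since $|A\mu|_2^2\le8\kappa|\mu|_2^2+|A\Pi\mu|_2^2$, we obtain $\mathbb E|\mu|_2^2\ge R/16$.

Independence of the bits and Pinsker's inequality now give, in nats,
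$$I(\xi;\Sigma\mid X_{<t})\ge\tfrac12\mathbb E|\mu|_2^2\ge R/32.$$
By the chain rule over $t$, the mutual information between $\Sigma$ and the stream is at least $mR/32$. It is at most the total length of the copies, because the shared and query randomness is independent of the stream. □

**Proof of Theorem 3.** We use three constructions.

*One chain.* Take $F=\lfloor1/(3\epsilon)\rfloor$ unit packets $(i,\xi_{i,1},\dots,\xi_{i,m})$, for $1\le i\le F$, with independent uniform bits. The prefix flow $(i,\xi_{i,1},\dots,\xi_{i,t-1},+1)$ has size 1 or 0 according to $\xi_{i,t}$. Given the earlier bits, the summary therefore reveals $\xi_{i,t}$ with probability at least $2/3$. Fano's inequality and the chain rule give $\Omega(m/\epsilon)$ bits.

Taking $m=\lfloor L/2\rfloor$ proves the bound in setting (a) for $W<L$. Placing $i$ in the first field and $m=H$ random bits in the second proves the term $H/\epsilon$ in setting (b).

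*General width.* Let $W\ge L$, and put
$$m=\lfloor L/2\rfloor,\qquad\ell=\lfloor L/4\rfloor,\qquad\kappa=\left\lfloor\min\{W/L,(16\epsilon)^{-2}\}\right\rfloor.$$
Let $r$ be the largest integer with $2^r\le1/(8\epsilon\sqrt\kappa)$. The assumptions give $1\le r\le\ell$ and $1\le\kappa\le2^\ell$.

Take $y=(y_1,y_2)\in\mathbb F_{2^\ell}^2$ and $\kappa$ distinct field elements $\alpha$. Let $g_\alpha(y)$ be the first $r$ bits of $y_1+\alpha y_2$. These values are uniform and pairwise independent. The family consists of the $\kappa m\le W$ keys $(g_\alpha(y),\xi_t)$.

For each $\alpha$ and each $z\in\{0,1\}^{r-1}$, give $v_t$ the coordinate
$$\mathbf 1[g_\alpha(y)=z0]-\mathbf 1[g_\alpha(y)=z1].$$
Coordinates with the same $\alpha$ have disjoint supports. Coordinates with different $\alpha$ are independent and have mean zero. This is therefore a test system with $q=4$ and $R=\kappa2^{r-1}$, and
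$$\frac{\sqrt\kappa}{32\epsilon}<R\le\frac{\sqrt\kappa}{16\epsilon}.$$
Lemma 4 gives $\Omega(L\sqrt\kappa/\epsilon)$ bits, which completes setting (a).

*Prefix keys.* For $D\le r\le H$, put $m=\lfloor r/D\rfloor$. Let $y$ consist of the first $D-1$ fields, and let $\xi_t$ be bit $t$ of the last field. For $t\le m$ and $(h_1,\dots,h_{D-2})\in\{1,\dots,m\}^{D-2}$, put
$$h_{D-1}=r-t-\sum_{i\le D-2}h_i\in[1,H].$$
Give $v_t$ one coordinate for each such tuple and each choice of strings of lengths $h_1-1,\dots,h_{D-1}-1,t-1$. The coordinate is zero unless the $D$ fields begin with these strings. In that case it is the product, over $i<D$, of bit $h_i$ of field $i$, read as $\pm1$.

Coordinates with the same tuple have disjoint supports. Two different tuples differ in some $h_i$, and flipping the bit at the larger of the two positions negates the product of their coordinates. So all coordinates are orthogonal. This is a test system with
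$$\kappa=m^{D-2},\qquad R=\kappa2^{r-D},\qquad q=2^D.$$
Choose the largest $r\ge D$ with $2^r\sqrt\kappa\le1/(4\epsilon)$. Then $r\le H$, $m=\Theta(\log(1/\epsilon))$ and $R=\Theta(\sqrt\kappa/\epsilon)$. Lemma 4 gives $\Omega(m^{D/2}/\epsilon)$ bits.

In all three constructions, the stream has at most $\epsilon^{-2}$ packets. □

**Lemma 5.** *If $\mathcal K$ has a test system with $q\epsilon R\le\frac12\sqrt{\kappa/m}$, then a weighted sample as in Theorem 4 has size $\Omega(mR)$.*

*Proof.* At least one key is needed, so assume $mR\ge4$. We use the restricted invertibility theorem of Spielman and Srivastava [18] in the following form. If $a_1,\dots,a_K\in\mathbb R^d$ satisfy $\sum_ia_ia_i^\top=I$, then some set $X$ of $\lfloor d/4\rfloor$ indices satisfies
$$\Big|\sum_{i\in X}c_ia_i\Big|_2^2\ge\frac d{4K}\sum_{i\in X}c_i^2\qquad\text{for all real }c_i.$$

Let $V(x)=(\xi_tv_t)_{t\le m}\in\mathbb R^{mR}$. Different values of $t$ are uncorrelated, because the later bit is independent of all other factors. Hence $\mathbb EVV^\top=(\kappa/R)I$. After rescaling, the theorem supplies a set $X$ of $F=\lfloor mR/4\rfloor$ keys with
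$$\Big|\sum_{x\in X}c_xV(x)\Big|_2^2\ge\frac{m\kappa}4\sum_{x\in X}c_x^2.$$

Send one unit packet for each key in $X$. Let $c_x$ be one minus the weight assigned to $x$. If the sample keeps at most $F/2$ keys, then $\sum_xc_x^2\ge F/2$, so the left side is always at least $m\kappa F/8$.

On the other hand, each of the $mR$ coordinates on the left is a signed sum of at most $q$ flow errors. The expectation of the left side is therefore at most
$$mR(q\epsilon F)^2\le m^2(q\epsilon R)^2F/4\le m\kappa F/16.$$
This is a contradiction, so $M>F/2$. □

**Proof of Theorem 4.** In setting (a), use the second construction above with $m=1$ and $\kappa=\lfloor\min\{W,(16\epsilon)^{-2}\}\rfloor$. Lemma 5 gives $M=\Omega(\sqrt\kappa/\epsilon)$.

In setting (b), use the third construction with the largest $r\ge D$ satisfying $2^r\sqrt{m\kappa}\le1/(2\epsilon)$. Again $r\le H$ and $m=\Theta(\log(1/\epsilon))$. Lemma 5 gives $M=\Omega(\sqrt{m\kappa}/\epsilon)=\Omega(m^{(D-1)/2}/\epsilon)$. □
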